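\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\down}{^\downarrow}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Sharp Bounds between the $k$-Support Norm\\ and the Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Argyriou, Foygel and Srebro proved that the elastic net approximates the $k$-support norm within a factor of $\sqrt2$. We compute the exact factor for every sparsity $k$ and dimension $d$, and find all vectors attaining it. We then replace the $\ell_2$ constraint by an arbitrary symmetric norm, and show that the worst possible factor is exactly the square of the Euclidean one. Finally, we show that one suitable separable constraint brings $\sqrt2$ down to $2/\sqrt3$, that $n$ of them achieve $2n/\sqrt{4n^2-1}$, and that no $n$ separable constraints do better uniformly in $k$ and $d$.
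\end{abstract}

\section{Introduction}

A convex regularizer for sparse prediction can be judged by how much it enlarges the class of predictors that we would like to use. When this class is
\[
S_k:=\{w\in\R^d \mid \|w\|_0\le k,\ \|w\|_2\le1\},
\]
the enlargement to $C_k:=\conv(S_k)$ is unavoidable. We therefore measure a relaxation $R\supseteq C_k$ by its {\em gap}, the smallest $\rho$ such that $R\subseteq\rho\,C_k$. Passing from $C_k$ to $R$ multiplies Rademacher and Gaussian complexities by at most $\rho$, and the resulting sample complexity bounds by at most $\rho^2$.

Argyriou, Foygel and Srebro \cite{afs} introduced the {\em $k$-support norm} $\|\cdot\|^{sp}_k$, whose unit ball is $C_k$. They compared it with the elastic net \cite{zh}, written as the norm $\|w\|^{el}_k=\max\{\|w\|_2,\|w\|_1/\sqrt k\}$, and proved that for $w\ne0$,
\begin{equation}\label{eq:afs}
\|w\|^{el}_k\le\|w\|^{sp}_k<\sqrt2\,\|w\|^{el}_k .
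\end{equation}
They also showed that $\sqrt2$ is approached when $k$ and $d/k$ are large. Three questions remain. What is the gap for given $k$ and $d$? How does it depend on the choice of $\ell_2$ as the scale constraint? And can a relaxation as simple as the elastic net have a smaller gap? We assume throughout that $1<k<d$, since the two norms coincide for $k=1$ and $k=d$.

\paragraph{The exact gap.}
We show in Section \ref{sec:elastic} that the best constant in \eqref{eq:afs} is $\sqrt{G_2}$, where
\begin{equation}\label{eq:G2}
G_2=1+\frac{(k-1)(d-k)}{\big(\sqrt{k(d-1)}+\sqrt{d-k}\,\big)^2}<\frac{2\sqrt k}{\sqrt k+1}\,.
\end{equation}
For example, if $k\le9$, the factor of two in sample complexity drops below $3/2$ in every dimension. The same proof gives the exact gap $G_p^{1/p}$ when $\ell_2$ is replaced by $\ell_p$, for $1<p<\infty$.

\paragraph{Other scale constraints.}
Both relaxations make sense with any symmetric norm in place of $\ell_2$. In Section \ref{sec:symmetric} we prove that the largest gap over {\em all} symmetric norms is exactly $G_2$. More generally, the largest gap over $p$-convex symmetric norms is exactly $G_{p+1}^{1/p}<2^{1/p}$. In particular, \eqref{eq:afs} extends to every $2$-convex symmetric norm.

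\paragraph{A tighter separable relaxation.}
The elastic net ball is cut out by two {\em separable} constraints, that is, bounds on sums of functions of single coordinates. In Section \ref{sec:separable} we show that the best gap that $n$ separable constraints can guarantee for all $k$ and $d$ is
\[
\rho_n=\frac{2n}{\sqrt{4n^2-1}}\,.
\]
Thus the factor of two in sample complexity becomes $4/3$ with one constraint, and $16/15$ with two.

\paragraph{Related Work}
To our knowledge, \eqref{eq:afs} is the best previous bound on the gap of the elastic net. Its analogue for $L_p$ functions on the half-line, with best constant $2^{1/p}$, goes back in dual form to Bergh \cite{bergh}. Cutting a sorted vector into blocks of length $k$ gives the constant $2$, as in \cite{pv}, and that argument applies to any symmetric norm.

The same gap governs the $\ell_1$ relaxation of sparse PCA. In that setting, \cite{dmmw} gave the upper bound $2.95$ for $k\ge15$ and an example with ratio $1.32$, and \cite{dmw} gave the upper bound $1+\sqrt{k/(k+1)}$. The results of \cite{afs} already imply that the supremum over $k$ and $d$ is $\sqrt2$. Our result gives the value for each pair.

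The formula for the $k$-support norm in \cite{afs} was extended to $\ell_p$ in \cite{mps1}, and to symmetric norms, by majorization, in \cite{ktr}. These more general convex hulls are used for regression in \cite{neykov}.

Our separable constraints use the reverse Huber penalty of Owen \cite{owen}. This penalty is known to be a convex relaxation of $\ell_0+\ell_2^2$ \cite{pwe}, and it also arises by dualizing the variational formula for the $k$-support norm in \cite{mps2}. What we add is the gap obtained from finitely many such constraints, and its optimality among all separable constraints.

\section{The $k$-Support Norm with a General Scale}
\label{sec:def}

A norm $N$ on $\R^d$ is {\em symmetric} if it is invariant under permutations and sign changes. We write $|v|\down$ for the magnitudes of the entries of $v$ in decreasing order, $T_j(v)$ for the sum of the $j$ largest magnitudes, and $\one_k=(1,\dots,1,0,\dots,0)$ for the vector with $k$ ones. We call $v$ {\em sorted} if $v=|v|\down$.

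\begin{definition}
For a symmetric norm $N$, let $\|\cdot\|^{sp}_{k,N}$ be the norm with unit ball $\conv\{w\mid\|w\|_0\le k,\ N(w)\le1\}$, and let
\[
\|w\|^{el}_{k,N}:=\max\Big\{N(w),\ \frac{N(\one_k)}{k}\|w\|_1\Big\},\qquad
\gap(N):=\max_{w\ne0}\frac{\|w\|^{sp}_{k,N}}{\|w\|^{el}_{k,N}}\,.
\]
\end{definition}

For $N=\ell_2$ these are the norms in \eqref{eq:afs}. If $w$ is $k$-sparse, averaging $|w|\down$ over permutations of its first $k$ coordinates gives $N(w)\ge N(\one_k)\|w\|_1/k$, with equality for $w=\one_k$. Hence $\|\cdot\|^{el}_{k,N}\le\|\cdot\|^{sp}_{k,N}$, and the $\ell_1$ constraint in the definition is the tightest valid one.

\subsection{Computation of the Norm}

Let $w$ be sorted and set $w_0=+\infty$. We say that $m\in\{0,\dots,k-1\}$ is {\em admissible} if
\[
w_m\ \ge\ \tau:=\frac1{k-m}\sum_{i>m}w_i\ \ge\ w_{m+1}.
\]
We then define
\[
\hat w:=(w_1,\dots,w_m,\underbrace{\tau,\dots,\tau}_{k-m},0,\dots,0),
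\qquad\text{so that}\quad\|\hat w\|_1=\|w\|_1 .
\]
The inequality $\tau\ge w_{m+1}$ holds for $m=k-1$. The smallest $m$ for which it holds is admissible, since its failure at $m-1$ says precisely that $w_m>\tau$. Unless stated otherwise, we use this smallest $m$.

We rely on Fan's dominance principle \cite[Ch.~IV]{bhatia}: if $T_j(y)\le T_j(z)$ for all $j$, then $N(y)\le N(z)$ for every symmetric norm $N$. For vectors shaped like $\hat w$, only some of these inequalities need to be checked.

\begin{lemma}\label{lem:fan}
Let $y$ be sorted, constant on $\{m+1,\dots,k\}$ and zero after position $k$. If $T_j(y)\le T_j(z)$ for $j\le m$ and for $j=k$, then $N(y)\le N(z)$ for every symmetric norm $N$.
\end{lemma}

\begin{proof}
Set $T_0=0$. For $m\le j\le k$, the sequence $T_j(y)$ is affine in $j$ and $T_j(z)$ is concave. For $j\ge k$, the first is constant and the second is nondecreasing. Hence $T_j(y)\le T_j(z)$ for all $j$.
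\end{proof}

The following formula is known \cite{afs,mps1,ktr}. We include a proof for completeness.

\begin{proposition}\label{prop:norm}
For sorted $w$ and any admissible $m$, $\|w\|^{sp}_{k,N}=N(\hat w)$.
\end{proposition}

\begin{proof}
If $\tau=0$ then $w=\hat w$. Otherwise $(w_i/\tau)_{i>m}$ lies in $[0,1]^{d-m}$ and has sum $k-m$, so it is a convex combination of $0/1$ vectors with $k-m$ ones. In both cases $w$ is a convex combination of permutations of $\hat w$, and so $\|w\|^{sp}_{k,N}\le N(\hat w)$.

Conversely, write $w=\sum_l\lambda_lz^l$ as a convex combination of $k$-sparse vectors with $N(z^l)\le\|w\|^{sp}_{k,N}$. The vector $z=\sum_l\lambda_l|z^l|\down$ is $k$-sparse, and it satisfies $N(z)\le\|w\|^{sp}_{k,N}$ and $T_j(w)\le T_j(z)$ for all $j$. Thus $T_j(\hat w)\le T_j(z)$ for $j\le m$, and
\[
T_k(\hat w)=T_d(w)\le T_d(z)=T_k(z).
\]
Lemma \ref{lem:fan} gives $N(\hat w)\le N(z)$.
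\end{proof}

\section{Exact Relation to the Elastic Net}
\label{sec:elastic}

Let $N=\ell_p$ with $1<p<\infty$. We allow any $\ell_1$ budget $L\in[1,d^{1-1/p}]$, so as to cover every tuning of the elastic net. Outside this range, one of the constraints $\|w\|_p\le1$ and $\|w\|_1\le L$ is redundant. For $x\in[0,L]$, put
\[
g(x)=x^p+\frac{(L-x)^p}{(k-1)^{p-1}}\,,\qquad
h(x)=x^p+\frac{(L-x)^p}{(d-1)^{p-1}}\,.
\]
Then $g$ is strictly increasing on $[L/k,L]$, $h$ is strictly increasing on $[L/d,L]$, and $g-h$ is strictly decreasing on $[0,L]$.

We start with an example which, like the one in \cite{afs}, has one large entry and a constant tail. Since $h(L/d)\le1\le h(L)$, there is a unique $a\in[L/d,L]$ with $h(a)=1$. Let
\begin{equation}\label{eq:wstar}
w^*=(a,b,\dots,b),\qquad b=\frac{L-a}{d-1}\,.
\end{equation}
This is the only sorted vector of this shape with $\ell_p$ norm $1$ and $\ell_1$ norm $L$. If $a\ge L/k$, then $m=1$ is admissible and $(\|w^*\|^{sp}_{k,\ell_p})^p=g(a)$. Otherwise $m=0$ is admissible and the value is $g(L/k)$. It turns out that no other vector has a larger value.

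\begin{proposition}\label{prop:exact}
With $\alpha=\max\{a,L/k\}$,
\[
\max\big\{(\|w\|^{sp}_{k,\ell_p})^p:\ \|w\|_p\le1,\ \|w\|_1\le L\big\}=g(\alpha).
\]
For $L=k^{1-1/p}$ we have $\alpha=a$, and the maximizers are exactly the signed permutations of $w^*$. Writing $G_p:=g(a)$ for this value of $L$, we obtain
\[
\gap(\ell_p)=G_p^{1/p}.
\]
\end{proposition}

The proof gives two bounds in terms of $\tau$. The $\ell_1$ constraint is effective when $\tau$ is large, the $\ell_p$ constraint is effective when $\tau$ is small, and the two bounds meet at the example.

\begin{proof}[{\bf Proof of Proposition \ref{prop:exact}}]
Let $w$ be feasible and sorted. By Proposition \ref{prop:norm}, we must show that $\|\hat w\|_p^p\le g(\alpha)$. If $m=0$, then $\|\hat w\|_p^p=\|w\|_1^p/k^{p-1}\le g(L/k)\le g(\alpha)$.

Now let $m\ge1$ and put $x=L-(k-1)\tau$. Since $k\tau\le L$, we have $x\in[L/k,L]$. The function $u\mapsto(\tau+u)^p-\tau^p$ is increasing and superadditive on $[0,\infty)$. The numbers $\hat w_i-\tau$, $i\le k$, are nonnegative and sum to at most $L-k\tau$. Therefore
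\begin{equation}\label{eq:first}
\|\hat w\|_p^p\le x^p+(k-1)\tau^p=g(x).
\end{equation}
Next, Jensen's inequality gives $\sum_{i>m}w_i^p\ge(k-m)^p\tau^p/(d-m)^{p-1}$. Hence
\[
\|\hat w\|_p^p\le\|w\|_p^p+\tau^pf(k-m),\qquad f(j):=j-\frac{j^p}{(j+d-k)^{p-1}}\,.
\]
With $y=j/(j+d-k)\in(0,1)$, we have $f'(j)=1-py^{p-1}+(p-1)y^p$, which is positive by the weighted AM--GM inequality. It follows that
\begin{equation}\label{eq:second}
\|\hat w\|_p^p\le1+\tau^pf(k-1)=1+g(x)-h(x).
\end{equation}
If $x\le\alpha$, then \eqref{eq:first} is at most $g(\alpha)$. If $x\ge\alpha$, then \eqref{eq:second} is at most $1+g(\alpha)-h(\alpha)\le g(\alpha)$, because $h(\alpha)\ge h(a)=1$. This proves the formula for the maximum.

Finally, let $L=k^{1-1/p}$, so that the feasible set is the unit ball of $\|\cdot\|^{el}_{k,\ell_p}$. Here $h(L/k)<g(L/k)=1<h(L)$, so $L/k<a<L$. By strict monotonicity of $g$ and $g-h$, a maximizer must have $m\ge1$ and $x=a$, and in particular $\tau>0$. Equality then holds in \eqref{eq:second}, which forces $m=1$ and equality in Jensen's inequality. Thus $w_2=\dots=w_d=(k-1)\tau/(d-1)=b$, and $\|\hat w\|_p^p=g(a)$ gives $w_1=a$.
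\end{proof}

By Proposition \ref{prop:norm}, appending zeros to $w$ changes neither norm, so $G_p$ is nondecreasing in $d$. As $d\to\infty$ we have $a\to1$, and hence
\begin{equation}\label{eq:limit}
G_p\le\lim_{d\to\infty}G_p=1+\frac{(k^{1-1/p}-1)^p}{(k-1)^{p-1}}<2-\frac1k\,.
\end{equation}
The last step uses $L-1<L(1-1/k)$. The limit tends to $2$ as $k\to\infty$.

\begin{corollary}\label{cor:two}
The number $G_2$ is given by \eqref{eq:G2}, and
\[
\|w\|^{el}_k\le\|w\|^{sp}_k\le\sqrt{G_2}\,\|w\|^{el}_k\qquad\text{for all }w\in\R^d.
\]
Equality holds on the right exactly for the multiples of signed permutations of $(b+\sqrt\delta,b,\dots,b)$, where $\delta=\frac{d-k}{d-1}$ and $b=\frac{\sqrt k-\sqrt\delta}{d}$.
\end{corollary}

\begin{proof}
The equations $a+(d-1)b=\sqrt k$ and $a^2+(d-1)b^2=1$ give $(d-1)(a-b)^2=d-k$. Thus $a-b=\sqrt\delta$ and $b=(\sqrt k-\sqrt\delta)/d$. Since $k-\delta=d(k-1)/(d-1)$, we get
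\[
\tau=\frac{(d-1)b}{k-1}=\frac1{\sqrt k+\sqrt\delta}\,,\qquad
G_2=1+\tau^2f(k-1)=1+\frac{(k-1)\delta}{(\sqrt k+\sqrt\delta)^2}\,.
\]
This is the expression in \eqref{eq:G2}. It is strictly increasing in $\delta$, and equals $2\sqrt k/(\sqrt k+1)$ at $\delta=1$.
\end{proof}

\paragraph{Tuning the elastic net.}
The extremal vector $w^*$ has the same $\ell_1$ and $\ell_2$ norms as $\one_k/\sqrt k\in S_k$. So any relaxation whose membership depends only on $\|w\|_1$ and $\|w\|_2$ contains $w^*$, and has gap at least $\sqrt{G_2}$. No other way of combining the two norms can improve on Corollary \ref{cor:two}.

\paragraph{Sparse PCA.}
A convex function has the same maximum over $S_k$ and over $C_k$. Hence, for every positive semidefinite $A$,
\[
\max\{w^\top Aw:\|w\|_2\le1,\ \|w\|_1\le\sqrt k\}\le G_2\,\max\{w^\top Aw:w\in S_k\}.
\]
Equality holds for $A=uu^\top$, where $u$ is an outer normal to $C_k$ at $w^*/\sqrt{G_2}$. Thus $G_2$ is the exact worst-case ratio of the $\ell_1$ relaxation of sparse PCA.

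\section{General Symmetric Norms}
\label{sec:symmetric}

For $1\le p<\infty$, we call a symmetric norm $N$ {\em $p$-convex} if $N(w)=M(|w|^p)^{1/p}$ for some symmetric norm $M$, where powers are taken entrywise. Every symmetric norm is $1$-convex. Examples of $2$-convex norms are $\ell_q$ for $q\ge2$, and the $\ell_2$ norm of the $j$ largest entries.

\begin{proposition}\label{prop:sym}
For every $1\le p<\infty$,
\[
\max\{\gap(N):N\text{ is a $p$-convex symmetric norm on }\R^d\}=G_{p+1}^{1/p}<2^{1/p}.
\]
In particular, every symmetric norm satisfies
\[
\|\cdot\|^{el}_{k,N}\le\|\cdot\|^{sp}_{k,N}\le G_2\,\|\cdot\|^{el}_{k,N},
\]
and the constant $G_2$ of \eqref{eq:G2} is best possible for each $k$ and $d$.
\end{proposition}

The exponent $p+1$ appears because the worst norm is an ordered weighted $\ell_p$ norm whose weights are the entries of the worst $\hat w$.

\begin{proof}[{\bf Proof of Proposition \ref{prop:sym}}]
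Let $\eta=\frac{k-1}{d-1}\in(0,1)$. For $t\in[0,1]$, define
\[
\mu(t)=\frac{1+(k-1)t}{k}\,,\quad
\beta(t)=\frac{(1-\eta^p)t^p}{1-\eta^pt^p}\,,\quad
\Psi(t)=1+\beta(t)\big(\mu(t)^{-p}-1\big).
\]
Note that $\Psi(0)=\Psi(1)=1$ and $\Psi>1$ on $(0,1)$.

First we show that $\gap(N)^p\le\max\Psi$ whenever $N(w)=M(|w|^p)^{1/p}$. Take $w$ sorted, with $w_1=1$. If $m=0$ then $\hat w=(\|w\|_1/k)\one_k$, and if $\tau=0$ then $\hat w=w$. In either case $N(\hat w)\le\|w\|^{el}_{k,N}$, so we may assume that $m\ge1$ and $0<\tau<1$. Let $t$ be the mean of $\hat w_2,\dots,\hat w_k$. Then $\tau\le t<1$ and $\|w\|_1=k\mu(t)$. Put
\[
D=T_k(\hat w^p)-T_k(w^p)\ge0,\qquad Z=k-T_k(\hat w^p)>0,\qquad\theta=\frac D{D+Z}\,.
\]
The sorted vector $z=(1-\theta)w^p+\theta\one_k$ satisfies $z_i\ge w_i^p=\hat w_i^p$ for $i\le m$, and
\[
T_k(z)=T_k(w^p)+\theta(D+Z)=T_k(\hat w^p).
\]
Lemma \ref{lem:fan}, applied to $M$ and $y=\hat w^p$, and the triangle inequality now give
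\begin{equation}\label{eq:mix}
\begin{split}
N(\hat w)^p\le M(z)&\le(1-\theta)N(w)^p+\theta N(\one_k)^p\\
&\le\big(1+\theta(\mu(t)^{-p}-1)\big)\big(\|w\|^{el}_{k,N}\big)^p.
\end{split}
\end{equation}
Since $\mu(t)<1$, it suffices to prove that $\theta\le\beta(t)$.

Let $s(y)=(1-y^p)/(1-y)$, with $s(1)=p$. This is the slope of a chord of the convex function $y^p$, so it is positive and nondecreasing on $[0,\infty)$. The entries $w_{m+1},\dots,w_d$ have mean $y\tau$, where $y=\frac{k-m}{d-m}\le\eta$. The largest $k-m$ of them therefore have mean at least $y\tau$. By Jensen's inequality,
\[
\begin{split}
D\le(k-m)(1-y^p)\tau^p&=(d-k)\,y\,s(y)\,\tau^p\\
&\le(d-k)\,\eta\,s(\eta)\,\tau^p=(k-1)(1-\eta^p)\tau^p .
\end{split}
\]
Also, since $\tau\le\hat w_i\le1$ for $i\le k$,
\[
Z=\sum_{i\le k}s(\hat w_i)(1-\hat w_i)\ge s(\tau)(k-1)(1-t).
\]
The function $\tau^p/s(\tau)=\tau/s(1/\tau)$ is increasing, and $\tau\le t$. Hence
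\[
\frac DZ\le\frac{(1-\eta^p)\tau^p}{s(\tau)(1-t)}\le\frac{(1-\eta^p)t^p}{1-t^p}\,,
\]
which rearranges to $\theta\le\beta(t)$.

Next we evaluate $\max\Psi$. Let $t\in(0,1)$ be a maximizer, and write $\mu=\mu(t)$ and $\beta=\beta(t)$. Since $\Psi(t)=1+(1-\eta^p)(\mu^{-p}-1)/(t^{-p}-\eta^p)$, the condition $\Psi'(t)=0$ reads
\[
\tfrac{k-1}k\,\mu^{-p-1}(t^{-p}-\eta^p)=t^{-p-1}(\mu^{-p}-1).
\]
Multiplying by $k\mu^{p+1}t^{p+1}$ and using $k\mu=1+(k-1)t$, we obtain
\begin{equation}\label{eq:stat}
k\mu^{p+1}=1+(k-1)\eta^pt^{p+1}.
\end{equation}
Now take $w=(1,\eta t,\dots,\eta t)\in\R^d$. Here $m=1$, $\tau=t$ and $\hat w=(1,t,\dots,t,0,\dots,0)$. By \eqref{eq:stat},
\begin{equation}\label{eq:ids}
\|w\|_1=\langle\hat w,\one_k\rangle=k\mu,\qquad
\|w\|_{p+1}^{p+1}=\langle\hat w,w^p\rangle=k\mu^{p+1}.
\end{equation}
Thus $\|w\|_1/\|w\|_{p+1}=k^{1-1/(p+1)}$, and $w/\|w\|_{p+1}$ is the extremal vector \eqref{eq:wstar} for the exponent $p+1$. Consequently
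\[
\|\hat w\|_{p+1}^{p+1}=G_{p+1}\,k\mu^{p+1}.
\]
On the other hand, by the definition of $\beta$, the vectors $\hat w^p$ and $(1-\beta)w^p+\beta\one_k$ agree in their first $k$ coordinates. Taking inner products with $\hat w$ gives
\[
\|\hat w\|_{p+1}^{p+1}=(1-\beta)k\mu^{p+1}+\beta k\mu=\Psi(t)\,k\mu^{p+1}.
\]
Hence $\max\Psi=G_{p+1}$, which is less than $2$ by \eqref{eq:limit}.

Finally, we exhibit a norm attaining the bound. With the same $t$ and $w$, let
\[
M(v)=(1-t)T_1(v)+tT_k(v)=\langle\hat w,|v|\down\rangle,\qquad N(v)=M(|v|^p)^{1/p}.
\]
Clearly $M$ is a symmetric norm. So is $N$, being positive definite and a maximum, over permutations of the weights, of weighted $\ell_p$ seminorms. By \eqref{eq:ids}, $N(w)^p=\mu^pN(\one_k)^p=k\mu^{p+1}$, so that $(\|w\|^{el}_{k,N})^p=k\mu^{p+1}$. Meanwhile $N(\hat w)^p=\|\hat w\|_{p+1}^{p+1}=G_{p+1}\,k\mu^{p+1}$. This proves the claim.
\end{proof}

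\section{Optimal Separable Relaxations}
\label{sec:separable}

We return to the Euclidean case. As we have seen, a smaller gap requires more information about $w$ than its $\ell_1$ and $\ell_2$ norms. We would still like to keep the constraints separable, since this is what allows the elastic net to be optimized one coordinate at a time.

\begin{definition}
A set $R\supseteq C_k$ is an {\em $n$-separable relaxation} if
\[
R=\Big\{w\in\R^d\ \Big|\ \sum_{l=1}^df_{j,l}(w_l)\le c_j,\ \ j=1,\dots,n\Big\}
\]
for some real numbers $c_j$ and arbitrary functions $f_{j,l}:\R\to\R\cup\{+\infty\}$.
\end{definition}

For $t>0$, the reverse Huber penalty \cite{owen} is, up to scaling,
\[
\phi_t(x)=2t|x|+(|x|-t)_+^2=x^2+t^2-(t-|x|)_+^2 .
\]
It is convex, vanishes at zero, and is at most $x^2+t^2$. Hence $\sum_l\phi_t(w_l)\le1+kt^2$ holds on $S_k$, and therefore on $C_k$. We use $n$ equally spaced thresholds $t_j=(2j-1)/\sqrt{k(4n^2-1)}$, and define the convex $n$-separable relaxation
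\[
R_n:=\Big\{w\ \Big|\ \sum_{l=1}^d\phi_{t_j}(w_l)\le1+kt_j^2,\ \ j=1,\dots,n\Big\}.
\]

\begin{proposition}\label{prop:sep}
The gap of $R_n$ is at most
\[
\rho_n=\Big(1-\frac1{4n^2}\Big)^{-1/2}.
\]
Conversely, if $k\ge3$ and $d\ge2k-2$, every $n$-separable relaxation has gap at least
\[
\Big(1-\frac{1-2/k}{4n^2}\Big)^{-1/2}.
\]
Hence $\rho_n$ is the smallest gap that $n$ separable constraints can guarantee for all $k$ and $d$.
\end{proposition}

For $n=1$, the constraint is $\sum_l\phi_t(w_l)\le4/3$ with $t=1/\sqrt{3k}$. The lower bound allows the functions to be nonconvex and to differ between coordinates. Its proof is a pigeonhole argument in the spirit of the hiding sets of \cite{kw}, with an exchange of coordinates taking the place of a convex combination.

\begin{proof}[{\bf Proof of Proposition \ref{prop:sep}}]
Let $w$ be sorted. For $l\le m$ we have $w_l\ge\tau$, and so $\phi_t(w_l)\ge w_l^2+t^2-(t-\tau)^2$. For the remaining entries,
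\[
\sum_{l>m}\phi_t(w_l)\ge2t(k-m)\tau=(k-m)\big(\tau^2+t^2-(t-\tau)^2\big).
\]
Adding these inequalities and using Proposition \ref{prop:norm}, we get
\begin{equation}\label{eq:huber}
\sum_l\phi_t(w_l)-kt^2\ge(\|w\|^{sp}_k)^2-k(t-\tau)^2 .
\end{equation}
Suppose that $R_n$ contains a vector of $k$-support norm greater than $\rho_n$. Since $\phi_t$ is strictly increasing in $|x|$, sorting and shrinking this vector gives a $w$ with $\|w\|^{sp}_k=\rho_n$ that satisfies all $n$ constraints strictly. We have $0\le\sqrt k\,\tau\le\|\hat w\|_2=\rho_n$. The numbers $\sqrt k\,t_j=(2j-1)\rho_n/(2n)$ are the midpoints of $n$ equal subintervals of $[0,\rho_n]$, so $k(t_j-\tau)^2\le\rho_n^2/(4n^2)$ for some $j$. For $t=t_j$, the right-hand side of \eqref{eq:huber} is then at least $\rho_n^2(1-\frac1{4n^2})=1$. This contradicts the strict inequality in the $j$-th constraint.

We turn to the lower bound. For $j=0,\dots,n$, let $\tau_j=j/(n\sqrt k)$, and define $a_j>0$ by $2a_j^2+(k-2)\tau_j^2=1$. Then $a_j\ge1/\sqrt k$. Put
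\[
v^j=(a_j,\tau_j/2,\dots,\tau_j/2)\in\R^{k-1},\qquad w^{ij}=(v^i,v^j,0,\dots,0)\in\R^d .
\]
After sorting $w^{ij}$, the index $m=2$ is admissible with $\tau=(\tau_i+\tau_j)/2$, because
\[
\tfrac12\max\{\tau_i,\tau_j\}\le\tau\le1/\sqrt k\le\min\{a_i,a_j\}.
\]
By Proposition \ref{prop:norm},
\begin{equation}\label{eq:hybrid}
(\|w^{ij}\|^{sp}_k)^2=a_i^2+a_j^2+\frac{k-2}4(\tau_i+\tau_j)^2=1-\frac{(k-2)(i-j)^2}{4kn^2}\,.
\end{equation}

Let $R$ be an $n$-separable relaxation with finite gap $\rho$, and take any $\lambda>\rho$. The $n+1$ vectors $\lambda w^{jj}$ have $k$-support norm $\lambda$, so they all lie outside $R$. Two of them, say $\lambda w^{ii}$ and $\lambda w^{jj}$ with $i\ne j$, must violate the same constraint $F(w)\le c$. Since $F$ is separable,
\[
F(\lambda w^{ij})+F(\lambda w^{ji})=F(\lambda w^{ii})+F(\lambda w^{jj})>2c .
\]
So one of $\lambda w^{ij}$ and $\lambda w^{ji}$ lies outside $R$, and hence outside $C_k$. By \eqref{eq:hybrid}, $\lambda^2\big(1-\frac{k-2}{4kn^2}\big)>1$. Letting $\lambda$ decrease to $\rho$ gives the lower bound, which tends to $\rho_n$ as $k\to\infty$.
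\end{proof}

\section{Summary}

We replaced the factor $\sqrt2$ of \cite{afs} by its exact value $\sqrt{G_2}$ for every $k$ and $d$, and found the corresponding sharp constants for $\ell_p$ norms, for $p$-convex symmetric norms, and for all symmetric norms.

The factor $\sqrt2$ remains the supremum for the elastic net, and no other combination of the $\ell_1$ and $\ell_2$ norms avoids it. Separable constraints as a class lose much less. With two of them, the number that the elastic net uses, the optimal uniform factor is $4/\sqrt{15}\approx1.033$. For fixed $k$, the two bounds of Proposition \ref{prop:sep} differ by $O(1/(kn^2))$, and we leave open the exact value for each $k$.

\end{document}
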